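# Adaptive Sampling Bias and the Sample Complexity of Recursive Learning Automata for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive automata sampling algorithm (RASA) of Chang, Fu, Hu, and Marcus estimates the optimal value of a Markov decision process with horizon $H$ by running a pursuit automaton at every node of a sampled tree. Under a uniform action gap $\theta$, its published guarantee for error $\epsilon$ uses at least order $\epsilon^{-2H}$ samples. This note determines how far that guarantee can be improved. Fix $H\ge2$ and the number of actions, and let $\theta$, $\epsilon/\theta$, and the failure probability $\delta$ be small. At the learning rate used in the original experiments, $\Theta(\theta^{-3(H-1)/2}\epsilon^{-(H+3)/2}\ln(1/\delta))$ samples are necessary and sufficient in the worst case, and no larger learning rate does better. RASA is then polynomially slower than nonadaptive sampling. The cause is a bias created by the learning, and postponing the learning removes the loss. For a small fixed gap, the exponent $(H+3)/2$ remains a lower bound when pursuit is replaced by any sampling rule with logarithmic regret, provided that a node with $K$ samples averages its sample means with weight $O(1/K)$ per sample and that states with a single action are allowed.**

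***Index Terms*—Adaptive sampling, bias, learning automata, lower bounds, Markov decision process (MDP).**

## I. Introduction

Let an MDP evolve over $H\ge2$ stages by $x_{i+1}=f(x_i,a_i,w_i)$, earning the reward $R(x_i,a_i,w_i)\in[0,1]$ at stage $i$. The state set $X$ is arbitrary, the action set is $A=\{1,\ldots,m\}$ with $m\ge2$, the maps $f$ and $R$ are measurable, and the $w_i$ are independent and uniform on $[0,1]$. The optimal values satisfy $V_H^*=0$ and

$$V_i^*(x)=\max_a Q_i^*(x,a),\qquad Q_i^*(x,a)=E\left[R(x,a,w)+V_{i+1}^*(f(x,a,w))\right].$$

The task is to estimate $V_0^*(x_0)$ by simulation. We say that the MDP has *gap* $\theta>0$ if, for every $x$ and $i<H$, some action $a^*$ satisfies

$$Q_i^*(x,a^*)-Q_i^*(x,a)\ge\theta\qquad\text{for all }a\ne a^*. \tag{1}$$

Chang *et al.* [5] introduced RASA for this task and analyzed it under (1). At each state sampled at stage $i$, a pursuit automaton with learning rate $\mu_i$ spends a budget of $K_i$ samples and shifts probability toward the action that currently looks best. Their analysis builds on Rajaraman and Sastry [13]. It allows $\mu_i<1-2^{-1/K_i}$ and asks for budgets of order at least $4^i/\epsilon^2$. Their experiments use $\mu_i=1-2^{-1/K_i}$. In those experiments, both RASA and the adaptive multistage sampling (AMS) algorithm [4] outperform nonadaptive multistage sampling (NMS), which is essentially the sparse sampling of Kearns *et al.* [9].

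This note finds the budgets that RASA needs, up to constants depending on $H$ and $m$, when $\theta$, $\epsilon/\theta$, and $\delta$ are small. For $\mu_i=1-2^{-1/K_i}$, each stage below the root needs order $(\theta^3\epsilon)^{-1/2}$ samples per state, and the total is

$$\Theta\left(\theta^{-3(H-1)/2}\,\epsilon^{-(H+3)/2}\,\ln(1/\delta)\right). \tag{2}$$

The exponent $2H$ can therefore be lowered to $(H+3)/2$ and no further. For fixed $\theta$ and $\delta$, NMS needs only $O(\epsilon^{-2}\ln^{H-1}(1/\epsilon))$ samples, so the experimental ranking is reversed in the worst case at high accuracy.

The reason is the dependence between the responses of an action and the number of times it is sampled, which [5] pointed out when correcting a lemma of [13]. This dependence biases the output of an automaton by order $K^{-2}$, even when the optimal action is identified with overwhelming probability. Averaging at higher levels of the tree does not reduce a bias, so each level must remove it with its own budget.

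Bias under adaptive sampling has a substantial literature. Coad and Woodroofe [6] calculate it by differentiating a likelihood identity, and Bowden and Trippa [3] express it as a covariance. Nie *et al.* [12] and Shin *et al.* [14] determine its sign under monotonicity conditions. The closest work is by Wang *et al.* [15], who obtain its leading asymptotic term for a class of index rules and treat the unique optimal arm under upper confidence bound (UCB) sampling. These results concern a single stage. Pursuit is not an index rule, and for it we prove two-sided finite-sample bounds that are uniform in the budget, the learning rate, and small gaps. We also prove a lower bound in which the only assumption on the sampling rule is logarithmic regret.

Our lower bounds concern trees with a fixed budget per node. Planners outside this class can be faster. TrailBlazer [7] attains the exponent 2 under (1), and Jonsson *et al.* [8] give gap-dependent bounds when each action has finitely many successors. Lower bounds for unrestricted planners [9], [2] establish exponential growth in the horizon and do not compare ways of allocating a node's budget.

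Section II describes the algorithm, and Section III states the results. Section IV works out an example, and Section V discusses the scope of the results. All proofs are in the appendices.

## II. Algorithm

Fig. 1 restates RASA. Only actions that have been sampled can be the leader, and ties are broken by a fixed order.

> **Input:** stage $i$ and state $x$. If $i=H$, return $0$.
>
> **Initialization:** let $P_1$ be uniform on $A$.
>
> **Loop** for $k=1,\ldots,K_i$:
> - Draw $a\sim P_k$ and a uniform $w$. Observe the *response* $R(x,a,w)+\hat V_{i+1}(f(x,a,w))$, using an independent recursive call.
> - Let the *leader* $\hat a_k$ be the action with the largest average response so far.
> - Set $P_{k+1}(a')=(1-\mu_i)P_k(a')+\mu_iI\{a'=\hat a_k\}$ for all $a'\in A$.
>
> **Exit:** return $\hat V_i(x)$, the average response of the last leader.

Fig. 1. RASA with budgets $K_i\ge1$ and learning rates $\mu_i\in(0,1)$.

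NMS instead samples every action $\lceil K_i/m\rceil$ times and returns the largest average.

The *cost* is $K_0K_1\cdots K_{H-1}$, which is within a factor $H$ of the number of simulator calls made by RASA. Given $\theta,\epsilon,\delta$, a choice of parameters is *accurate* if

$$P\left(|\hat V_0(x_0)-V_0^*(x_0)|>\epsilon\right)\le\delta$$

for every MDP with gap $\theta$ and every $x_0$.

## III. Analysis of RASA

We begin with a single automaton with parameters $K$ and $\mu$. A *node* assigns to each action $a$ a response distribution on $[0,1]$ with mean $q_a$. It has gap $\theta$ if one mean exceeds all the others by at least $\theta$. Write $\hat V$ for the output of the automaton, and put

$$B(K,\mu,\theta)=\sup\left|E\hat V-\max_aq_a\right|,$$

where the supremum is over nodes with gap $\theta$. Two quantities govern $B$:

$$L=\min\{K,1/\mu\},\qquad \kappa=\min\{1,\mu K\}.$$

For about $L$ iterations, every action keeps a probability of order $1/m$. Over the whole run, the probability vector moves by at most $\kappa$ in total variation.

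Label the optimal action 1. Generate the actions by inversion from independent uniform variables $U_1,\ldots,U_K$, so that action 1 is sampled at iteration $k$ exactly when $U_k\le p_k:=P_k(1)$. With $W_k=I\{\hat a_k\ne1\}$,

$$p_1=1/m,\qquad p_{k+1}=(1-\mu)p_k+\mu(1-W_k). \tag{3}$$

Let $\mathcal F_j$ be generated by the first $j$ iterations. Let $N_a(j)$ count the samples of $a$ in these iterations, and put $N=N_1(K)$. Let $S_j$ be the sum of the first $N_1(j)$ responses of action 1, minus $q_1N_1(j)$.

Define $p_k^{(j)}$ by (3) with $W_k$ replaced by 0 for $k>j$, and put

$$M_j=\sum_{k=1}^K I\{U_k\le p_k^{(j)}\},\qquad D_j=M_{j-1}-M_j.$$

Thus $M_j$ is the number of samples that action 1 would receive if the leader were always correct after iteration $j$. The following identity assigns the bias to the individual mistakes of the automaton.

*Lemma 3.1:* For $1\le j\le K$, we have $D_j\ge0$, with $D_j=0$ unless $W_j=1$, and

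$$E[D_j\mid\mathcal F_j]=\left(1-(1-\mu)^{K-j}\right)W_j. \tag{4}$$

For every real function $\phi$ on $\{0,\ldots,K\}$,

$$E[S_K\phi(N)]=\sum_{j=1}^K E\left[S_j\left(\phi(M_j)-\phi(M_{j-1})\right)\right]. \tag{5}$$

The left side of (5) is essentially the bias when $\phi(t)=1/t$. On a hard node there are about $\theta^{-2}$ mistakes, each with $S_j$ near $-1/\theta$, and each changes $1/M_j$ by about $\kappa/K^2$. This accounts for the second term in the next theorem.

*Theorem 3.1:* There are constants $c,C>0$, depending only on $m$, such that the following hold for all $K\ge1$ and $\mu\in(0,1)$.

1) If $\theta\le1$ and $\theta^2L\ge1$, then
$$B(K,\mu,\theta)\le C\left(\theta e^{-c\theta^2L}+\frac{\kappa}{\theta^3K^2}\right).$$

2) If $\theta\le c$ and $\theta^2L\ge1$, then
$$B(K,\mu,\theta)\ge c\left(\theta e^{-C\theta^2L}+\frac{\kappa}{\theta^3K^2}\right).$$
If $\theta\le c$ and $\theta^2L<1$, then $B(K,\mu,\theta)\ge c\theta$.

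We now pass to the tree. Let $L_i$ and $\kappa_i$ be the values of $L$ and $\kappa$ at stage $i$. For $\gamma>0$, consider the conditions

$$K_0\ge\frac{\gamma}{\epsilon^2}\ln\frac1\delta, \tag{6}$$

$$L_i\ge\frac{\gamma}{\theta^2}\ln\frac\theta\epsilon\quad\text{and}\quad K_i^2\ge\frac{\gamma\kappa_i}{\theta^3\epsilon},\qquad 1\le i<H. \tag{7}$$

*Theorem 3.2:*

1) Let $\gamma=CH^5$, where $C$ is a sufficiently large constant depending only on $m$. Suppose that $\theta\le1$, $\epsilon\le\theta/3$, $\delta\le1/2$, and $1/\mu_0\ge\gamma\theta^{-2}\ln(1/\delta)$. Then (6) and (7) imply that RASA is accurate.

2) There is $c>0$, depending only on $H$ and $m$, with the following property. If $\theta\le c$, $\epsilon\le c\theta$, and $\delta\le1/(4m)$, then every accurate choice of parameters satisfies (6) with $\gamma=c$. If also $K_1\cdots K_{H-1}\le\epsilon^{-3H}$, it satisfies (7) with $\gamma=c$.

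The condition on $\mu_0$ follows from (6) whenever $\mu_0\le1/K_0$. The sufficient budgets below the root are the same at all stages, polynomial in $H$, and independent of $\delta$. In particular, the geometric growth with depth discussed in [5, Sec. V] is not needed.

*Corollary 3.1:* Fix $H$ and $m$, let $\theta$ and $\epsilon/\theta$ be sufficiently small, and let $\delta\le1/(4m)$. Uniformly in $\kappa\in(0,1]$, the least cost of accurate parameters with $\mu_iK_i\ge\kappa$ for $1\le i<H$ is

$$\Theta\left(\frac{\ln(1/\delta)}{\epsilon^2}\left[\frac{\ln(\theta/\epsilon)}{\theta^2}+\sqrt{\frac{\kappa}{\theta^3\epsilon}}\right]^{H-1}\right).$$

For $\mu_i=1-2^{-1/K_i}$, the least cost is (2). The lower bound in (2) also holds for all larger learning rates.

With constant learning rates, RASA can therefore avoid the polynomial loss only if the probability vectors below the root barely move. A delay, as in explore-then-commit rules [11], removes this restriction.

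*Theorem 3.3:* Let $\gamma,\theta,\epsilon,\delta,\mu_0$ be as in part 1) of Theorem 3.2, assume (6), and put $d=\lceil\gamma\theta^{-2}\ln(\theta/\epsilon)\rceil$. Below the root, skip the update of $P_k$ at iterations $k<d$. The resulting algorithm is accurate for all $K_i\ge d$ and $\mu_i\in(0,1)$, $1\le i<H$. NMS with the same budgets is also accurate. For fixed $H$ and $m$, both therefore attain cost

$$O\left(\epsilon^{-2}\ln(1/\delta)\left[\theta^{-2}\ln(\theta/\epsilon)\right]^{H-1}\right).$$

Finally, we replace pursuit by other rules. A *sampling rule* specifies, for each budget $K$, how to choose the next action from past actions and responses, possibly at random. It has *logarithmic regret* if, on each node with a unique optimal action, the expected number of samples of other actions is $O(\ln K)$. The UCB rule [1] used by AMS is an example.

A *$b$-bounded backup* returns $\sum_a\omega_a\hat Q_a$. Here $\hat Q_a$ is the average response of $a$, and $\omega$ is a probability vector, computed from the actions and responses, with $\omega_a\le bN_a(K)/K$. The overall average used by AMS has $b=1$. The average of the most sampled action has $b=m$, as does the backup of NMS.

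*Theorem 3.4:* Fix $H$, $m$, $\delta\le1/8$, a sampling rule with logarithmic regret, and a $b$-bounded backup, and use them in place of pursuit in Fig. 1. Allow states at which only one action is admissible. For every sufficiently small fixed $\theta>0$, accurate budgets have cost

$$\Omega\left(\epsilon^{-(H+3)/2}\,\ln^{(H-1)/2}(1/\epsilon)\right)\qquad\text{as }\epsilon\to0.$$

## IV. Example

On a fixed node, Lemma 3.1 also gives the leading constant of the bias.

*Lemma 4.1:* Let action 1 be the unique optimal action of a node, and let $\mu=1-2^{-1/K}$. Write $E^u$ for expectation when actions are sampled uniformly at random. Then

$$\lim_{K\to\infty}K^2(E\hat V-q_1)=\frac1{2\bar p^2}\sum_{j\ge1}E^u[S_jW_j],\qquad \bar p=1-\frac{1-1/m}{2\ln2}. \tag{8}$$

Take $m=2$. Let action 1 respond 0 or 1 with equal probabilities, let action 2 always respond 0, and break ties in favor of action 2. NMS returns the average of a fixed number of coin tosses, so it is exactly unbiased.

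For pursuit, $W_j=1$ exactly when action 2 has been sampled and action 1 has not yet responded 1. In that case $S_j=-N_1(j)/2$. Hence

$$E^u[S_jW_j]=-\frac12\sum_{n=0}^{j-1}n\binom jn2^{-j-n}=-\frac j8\left(\frac34\right)^{j-1}+\frac j2\,4^{-j}.$$

These terms sum to $-16/9$, so

$$E\hat V-\frac12\sim-\frac89\left(1-\frac1{4\ln2}\right)^{-2}K^{-2}\approx-\frac{2.17}{K^2}.$$

The last leader is wrong with exponentially small probability. The bias arises because a run that begins with zeros takes slightly fewer samples of action 1, so those zeros carry slightly more weight in its average.

## V. Concluding Remarks

The accuracy required below the root is a condition on bias, and a rule that identifies the optimal action quickly need not have small bias. Our comparison with NMS concerns the worst case at high accuracy. It does not conflict with the experiments of [5], which use one inventory model and budgets of at most 60.

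We have not optimized the constants or matched their dependence on $H$ and $m$. Theorem 3.4 covers the largest-average backup only when the leader always holds a fixed fraction of the samples, and we do not prove a matching upper bound for rules with logarithmic regret. The results on RASA itself use the backup of [5] and keep every action admissible at every state.

## Appendix I: Proof of Lemma 3.1

By (3), $p_k^{(j-1)}-p_k^{(j)}$ is zero for $k\le j$ and equals $\mu(1-\mu)^{k-j-1}W_j$ for $k>j$. Consequently

$$D_j=\sum_{k>j}I\{p_k^{(j)}<U_k\le p_k^{(j-1)}\}. \tag{9}$$

The endpoints are $\mathcal F_j$-measurable, and the $U_k$ with $k>j$ are independent of $\mathcal F_j$. This proves the assertions about $D_j$.

Let $\mathcal G_j$ be generated by $\mathcal F_j$ and all of $U_1,\ldots,U_K$. Given the chosen action, a new response is independent of the past and of these uniform variables. Thus $S_j$ is a $\mathcal G_j$-martingale with $S_0=0$. Also, $M_j$ is $\mathcal G_j$-measurable and $M_K=N$.

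Multiply

$$\phi(N)=\phi(M_0)+\sum_{j=1}^K\left(\phi(M_j)-\phi(M_{j-1})\right)$$

by $S_K$ and take expectations. Conditioning the first term on $\mathcal G_0$ and the $j$th summand on $\mathcal G_j$ gives (5). ∎

## Appendix II: Proof of Theorem 3.1, Part 1)

In this appendix and the next, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. Put

$$\rho=\frac1{3m},\qquad \ell=\lfloor L\rfloor\ge\frac L2,\qquad n_1=\frac{\rho K}2,\qquad \phi_n(t)=\frac1{\max\{t,n\}}.$$

Draw the successive responses $Y_{a,1},Y_{a,2},\ldots$ of each action in advance. For real $n>0$, define

$$Z_a(n)=\sup_{t\ge1}\phi_n(t)\Big|\sum_{s\le t}(Y_{a,s}-q_a)\Big|.$$

By Hoeffding's lemma, $\exp(\pm4u\sum_{s\le t}(Y_{a,s}-q_a)-2u^2t)$ is a supermartingale in $t$ for either sign and any $u>0$. The maximal inequality, followed by integration in $u$, gives

$$P(Z_a(n)\ge u)\le2e^{-2nu^2},\qquad E[Z_a(n)^2]\le1/n. \tag{10}$$

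For $k\le\ell$, we have $P_k(a)\ge(1-\mu)^{1/\mu-1}/m\ge\rho$. By Chernoff's bound, even conditionally on all the $Y_{a,s}$,

$$P(N_a(j)<\rho j/2)\le e^{-\rho j/8},\qquad j\le\ell. \tag{11}$$

If $N_a(j)\ge\rho j/2$ and $Z_a(\rho j/2)<\theta/2$ for all $a$, the leader is correct from iteration $j$ onward. Hence

$$P(W_k=1\text{ for some }k\ge j)\le3me^{-\rho\theta^2j/8},\qquad j\le\ell. \tag{12}$$

If $N_a(\ell)\ge\rho\ell/2$ for all $a$, then $|\hat V-q_1|\le\max_aZ_a(\rho\ell/2)$. Therefore

$$E(\hat V-q_1)^2\le\frac{2m}{\rho\ell}+me^{-\rho\ell/8}\le\frac CL\le C\theta^2. \tag{13}$$

Let $\mathcal A$ be the event that $W_k=0$ for all $k\ge\ell$ and that at least $n_1$ of the $U_k$ are at most $\rho$. By (12) and Chernoff's bound,

$$P(\mathcal A^c)\le Ce^{-c\theta^2L}. \tag{14}$$

On $\mathcal A$, we have $p_k\ge\rho$ for every $k$. Hence $N\ge n_1$ and $\hat V-q_1=S_K\phi_{n_1}(N)$ on this event.

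Everywhere, $|S_K\phi_{n_1}(N)|\le Z_1(n_1)$, whose second moment is at most $C\theta^2$. The Cauchy–Schwarz inequality on $\mathcal A^c$ now gives

$$\left|E\hat V-q_1-E[S_K\phi_{n_1}(N)]\right|\le C\theta e^{-c\theta^2L}. \tag{15}$$

The function $\phi_{n_1}$ has Lipschitz constant $n_1^{-2}$, and $ES_j^2\le j$. By (4), (12), and the Cauchy–Schwarz inequality, the $j$th term of (5) with $\phi=\phi_{n_1}$ has absolute value at most

$$\kappa n_1^{-2}E[|S_j|W_j]\le C\kappa K^{-2}\sqrt j\,e^{-c\theta^2\min\{j,L\}}. \tag{16}$$

The sum over $j$ is at most $C\kappa\theta^{-3}K^{-2}+CK^{-1/2}e^{-c\theta^2L}$. Since $K^{-1/2}\le\theta$, the claim follows from (15). ∎

## Appendix III: Proof of Theorem 3.1, Part 2)

Write $B=B(K,\mu,\theta)$. An unsampled action is never the leader. On any node, a given action is therefore missed altogether with probability

$$\eta=\prod_{k=1}^K\left(1-\frac{(1-\mu)^{k-1}}m\right),\qquad e^{-L}\le\eta\le e^{-\rho L/2}. \tag{17}$$

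The node on which action 1 always responds 1 and the others respond 0 shows that $B\ge\eta$.

For $0<|\Delta|\le1/8$, define the test node $\mathcal T(\Delta)$ as follows:

- action 1 has Bernoulli responses with mean $1/2+\Delta$;
- action 2 always responds $1/2$;
- all other actions respond 0.

Its gap is $|\Delta|$. Let $T=\sum_{s\le N}(Y_{1,s}-1/2)=S_K+\Delta N$. With $0/0=0$,

$$\hat V\le\tfrac12+T^+/N, \tag{18}$$

and equality holds if action 2 is sampled.

In Steps 1–3 we work on $\mathcal T(\theta)$. We assume that $\theta^2L\ge1$ and $\theta\le\theta_1$, where $\theta_1\le1/8$ is sufficiently small in terms of $m$. In particular, $K\ge L\ge\theta_1^{-2}$ are large.

If $W_j=1$, then action 1 is unsampled or has average at most $1/2$. In either case $S_j\le-\theta N_1(j)\le0$. By Lemma 3.1,

$$\text{every summand in (5) is nonpositive when }\phi\text{ is nonincreasing.} \tag{19}$$

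Let $\mathcal E_n$ be the event that $\sum_{s\le t}(Y_{1,s}-1/2)<0$ for all integers $t\in[\rho n/24,n]$. Let $P_0$ denote the law of fair coins. The probability $P_0(\mathcal E_n)$ is positive for each $n$, and its lower limit is positive by Donsker's theorem. Thus $P_0(\mathcal E_n)\ge c$ for all $n$.

The Cauchy–Schwarz inequality applied to the likelihood ratio of $n$ coins gives $P_0(\mathcal E_n)^2\le P(\mathcal E_n)(1-4\theta^2)^{-n}$. Hence

$$P(\mathcal E_n)\ge ce^{-5\theta^2n}. \tag{20}$$

*Step 1: Early mistakes.* Consider an integer $j\in[\theta^{-2}/32,\theta^{-2}/16]$. Then $j\le\ell/8$, so $p_k^{(j)}\ge\rho$ for all $k$.

For $k>j$, let $\mathcal B_k$ be the event that $U_l\le\rho$ for at least $n_1$ indices $l>j$ with $l\ne k$. This event is independent of $(\mathcal F_j,U_k)$. It has probability at least $1/2$, because the count is binomial with mean at least $3n_1/2$ and $n_1$ is large.

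On $\mathcal B_k$ we have $M_j\ge n_1$, so $\phi_{n_1}(M_j)-\phi_{n_1}(M_{j-1})\ge D_j/K^2$. Inserting the indicator of $\mathcal B_k$ in the $k$th term of (9) yields

$$E[\phi_{n_1}(M_j)-\phi_{n_1}(M_{j-1})\mid\mathcal F_j]\ge\frac{1-(1-\mu)^{K-j}}{2K^2}W_j\ge\frac{c\kappa}{K^2}W_j.$$

Given $\mathcal E_j$, (11) shows that $N_1(j)$ and $N_2(j)$ are both at least $\rho j/2$ with probability at least $1/2$. In that case $W_j=1$ and $S_j\le-\theta\rho j/2$. Since $S_jW_j\le0$ always, (20) gives $E[S_jW_j]\le-c/\theta$.

There are at least $c\theta^{-2}$ such indices $j$. By (19), the other terms of (5) can be discarded. Together with (15), this gives

$$B\ge\frac{c_1\kappa}{\theta^3K^2}-C_1\theta e^{-c_2\theta^2L}. \tag{21}$$

*Step 2: Abandoning the optimal action.* We show that

$$P(N\le5L)\ge ce^{-30\theta^2L}. \tag{22}$$

Let $n=\lceil5L\rceil\le6L$, so that $\rho n/24\le\rho\ell/2$. Put

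$$J=\sum_{k=\ell+1}^KI\{U_k\le(1-\mu)^{k-\ell}\},$$

which has mean at most $L$. Condition on $\mathcal E_n$. By (11) and Markov's inequality, with probability at least $1/2$ we have $N_1(\ell),N_2(\ell)\ge\rho\ell/2$ and $J\le4L$.

On this event, action 1 is not the leader at any iteration $k\ge\ell$ with $N_1(k)\le n$. As long as this continues, $p_{k+1}\le(1-\mu)^{k+1-\ell}$, so every further sample of action 1 is counted by $J$. By induction, $N_1(k)\le\ell+J\le5L$ throughout the run. Now (20) gives (22).

*Step 3: Excluding cancellation.* Abandonment lowers $E\hat V$, whereas maximization raises it. We control the second effect using $\mathcal T(-\theta)$.

Let $n_0=\Gamma L$, with $\Gamma\ge5$ to be chosen, and let $\mathcal C=\{Z_1(n_0)<\theta/2\}$. On $\mathcal C$ there are two cases.

- If $N>n_0$, then $T>0$ and $\hat V-q_1=S_K\phi_{n_0}(N)$.
- If $N\le n_0$, then $T\le3\theta n_0/2$, and (18) gives $\hat V-q_1\le S_K\phi_{n_0}(N)+T^+/N-\theta/2$.

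By (10), $P(\mathcal C^c)\le2e^{-\theta^2n_0/2}$. By (10) and (13), the variable $\hat V-q_1-S_K\phi_{n_0}(N)$ has second moment at most $C\theta^2$. By (19), $E[S_K\phi_{n_0}(N)]\le0$. Using the Cauchy–Schwarz inequality on $\mathcal C^c$, we obtain

$$-B\le E\left[\frac{T^+}NI\{T\le3\theta n_0/2\}\right]-\frac\theta2P(N\le n_0)+C\theta e^{-\theta^2n_0/4}. \tag{23}$$

The likelihood ratio of the observed run under $\mathcal T(\theta)$ relative to $\mathcal T(-\theta)$ is $((1+2\theta)/(1-2\theta))^{2T}$. It is at most $e^{14\theta^2n_0}$ when $T\le3\theta n_0/2$.

Under $\mathcal T(-\theta)$, the optimal mean is $1/2$, and (18) is an equality except with probability at most $\eta$. The mean of $T^+/N$ on that node is therefore at most $B+\eta\le2B$. Substituting this bound and (22) into (23) gives

$$3e^{14\Gamma\theta^2L}B\ge c\theta e^{-30\theta^2L}-C\theta e^{-\Gamma\theta^2L/4},$$

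where $c$ and $C$ do not depend on $\Gamma$. Since $\theta^2L\ge1$, a sufficiently large constant $\Gamma$ yields

$$B\ge c_3\theta e^{-C_2\theta^2L}. \tag{24}$$

*Step 4: Combining the bounds.* Choose $s\ge1$ with $c_2s^2\ge C_2$, and suppose that $\theta\le\theta_1/s$ and $\theta^2L\ge1$. A node with gap $s\theta$ also has gap $\theta$. Applying (21) at $s\theta$ and then (24) at $\theta$ gives

$$B\ge\frac{c_1\kappa}{s^3\theta^3K^2}-\frac{C_1s}{c_3}B.$$

Thus $B\ge c\kappa/(\theta^3K^2)$. Together with (24), this proves the first claim.

Now let $\theta^2L<1$. If $L^{-1/2}\le\theta_1$, then (24) at the gap $L^{-1/2}>\theta$ gives $B\ge c\theta$. Otherwise $B\ge\eta\ge e^{-1/\theta_1^2}$. ∎

## Appendix IV: Proofs of Theorem 3.2 and Corollary 3.1

*Sufficiency.* Let $e_i=\sup_x|E\hat V_i(x)-V_i^*(x)|$, so that $e_H=0$. In a call at $(i,x)$, the responses of action $a$ are independent, identically distributed, and contained in $[0,H]$. Their mean is within $e_{i+1}$ of $Q_i^*(x,a)$.

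If $e_{i+1}\le\theta/4$, dividing the responses by $H$ gives a node with gap $\theta/(2H)$. For $i\ge1$, part 1) of Theorem 3.1 and (7) then give

$$e_i\le e_{i+1}+C\theta e^{-c\theta^2L_i/H^2}+\frac{CH^4\kappa_i}{\theta^3K_i^2}\le e_{i+1}+\frac\epsilon{2H}.$$

Here $c,C$ depend only on $m$, and we used $\ln(\theta/\epsilon)\ge1$ and the choice of $\gamma$. By backward induction, $e_i\le\epsilon/2\le\theta/4$ for all $i\ge1$.

At the root, on the event $\mathcal A$ of Appendix II, the error is at most $e_1+HZ_1(\rho K_0/2)$. By (10) and (14), the failure probability is at most

$$Ce^{-c\theta^2L_0/H^2}+2e^{-\rho K_0\epsilon^2/(4H^2)}\le\delta.$$

*Necessity.* Constants may now depend on $H$ as well. Assume $\theta\le1/(2H)$. For $0\le i\le H$ and a node $\mathcal N$ with gap $\theta$, define an MDP $\mathcal M_i(\mathcal N)$ with states $0,\ldots,i,\partial$ and $x_0=0$.

- At a state $j<i$, action 1 pays 1 and leads to $j+1$. The other actions pay 0 and lead to $\partial$.
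- At state $i$, the rewards are the responses of $\mathcal N$, and all actions lead to $\partial$.
- The state $\partial$ is absorbing. There, action 1 pays $\theta$ and the other actions pay 0.

Condition (1) holds at every state and stage.

We use two standard facts [11, Th. 14.2 and Lemma 15.1]. First, any two laws $P,P'$ and any event $F$ satisfy

$$P(F)+P'(F^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}. \tag{25}$$

Second, the relative entropy between runs of one sampling rule on two nodes is the sum over actions of the expected number of samples under $P$ times the relative entropy of one response.

Take $\mathcal M_0(\mathcal T(\Delta))$ with $\Delta=1/16$ and $\Delta=1/16+3\epsilon$. The optimal values differ by $3\epsilon$. Only the root rewards have different laws, so the relative entropy is at most $CK_0\epsilon^2$. Accuracy and (25) give $CK_0\epsilon^2\ge\ln(1/(4\delta))$, which proves (6).

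Now let $i\ge1$, and put $\beta_j=E\hat V_j(j)-V_j^*(j)$ for $j\le i$. Let $\eta_j$ be the probability (17) at stage $j$.

At a state $j<i$, the responses of action 1 are at least 1, and all other responses are at most $\theta H\le1/2$. Action 1 thus leads as soon as it is sampled, and its count is a function of the uniform variables $U_k$ alone. It follows that

$$\beta_j=(1-\eta_j)\beta_{j+1}-\eta_jz_j\qquad\text{for some }z_j\in[1/2,H]. \tag{26}$$

At the root, action 1 is sampled first with probability $1/m$. Its count then dominates $1+\mathrm{Bin}(K_0-1,1/m)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so $P(N\ge K_0/m)\ge1/(2m)$.

Given $N\ge1$, the root returns an average of $N$ independent responses with mean $V_0^*(0)+\beta_1$. By Chebyshev's inequality, the output is within $H\sqrt{m/K_0}$ of this mean with probability at least $3/(8m)>\delta$. Accuracy and (6) therefore imply

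$$|\beta_1|\le C\epsilon. \tag{27}$$

For $i=H$, we have $\beta_H=0$, and (26) gives $-2\beta_1\ge1-\prod_{j=1}^{H-1}(1-\eta_j)$. Hence $\eta_j\le C\epsilon$ for all $j\ge1$. These probabilities do not depend on the MDP. For every $1\le i<H$ and every $\mathcal N$, (26) and (27) now give

$$|\beta_i|\le C_3\epsilon\qquad\text{in }\mathcal M_i(\mathcal N). \tag{28}$$

We prove (7) by backward induction on $i$. Suppose that it holds at all stages $j>i$. Since $\ln(1/\epsilon)\le\theta^{-1}\ln(\theta/\epsilon)$, (17) gives $\eta_j\le\epsilon^{c/\theta}\le\epsilon^{3H+2}$ at those stages, provided that $\theta$ is small enough.

A call at stage $i$ has at most $H\epsilon^{-3H}$ descendant calls at stages below $H$. Except with probability $H\epsilon^2$, all of them sample action 1 and therefore return exact values. The call at stage $i$ then coincides with a run on $\mathcal N$ whose responses are shifted by a constant. Thus $\beta_i$ differs from the bias on $\mathcal N$ by at most $H^2\epsilon^2\le\epsilon$.

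Since $\mathcal N$ was arbitrary, (28) gives $B(K_i,\mu_i,\theta)\le(C_3+1)\epsilon$. For small $\epsilon/\theta$, part 2) of Theorem 3.1 forces $\theta^2L_i\ge1$ and

$$e^{-C\theta^2L_i}\le C\epsilon/\theta\le\sqrt{\epsilon/\theta},\qquad \frac{\kappa_i}{\theta^3K_i^2}\le C\epsilon.$$

These are the conditions (7) at stage $i$, with a constant that does not change during the induction. ∎

*Proof of Corollary 3.1.* The upper bound follows from part 1) of Theorem 3.2, with $\mu_0\le1/K_0$ and $\mu_i=\kappa/K_i$ for $i\ge1$.

The lower bound follows from part 2) when $K_1\cdots K_{H-1}\le\epsilon^{-3H}$. Otherwise it follows from (6) alone, because the bracket in the corollary is at most $2\epsilon^{-2}$.

Finally, $1/2\le K(1-2^{-1/K})\le\ln2$ and $\ln(\theta/\epsilon)\le\sqrt{\theta/\epsilon}$. The same argument therefore gives (2), and its lower bound holds whenever $\mu_iK_i\ge1/2$ for $1\le i<H$. ∎

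## Appendix V: Proof of Theorem 3.3

Consider a node with gap $\theta$ and $\theta^2d\ge1$. The proofs of (11)–(14) apply to the delayed automaton with $\ell=L=d$, because its first $d$ actions are uniform.

On $\mathcal A$, every update that is performed favors action 1. Hence $N=\bar N\ge n_1$ on $\mathcal A$, where $\bar N$ is the count obtained when all updates favor action 1. On this event,

$$\hat V-q_1=\phi_{n_1}(\bar N)\sum_{s\le\bar N}(Y_{1,s}-q_1).$$

The count $\bar N$ depends only on the $U_k$, so the right side has unconditional mean zero. Its absolute value is at most $Z_1(n_1)$. As in (15), the absolute bias is at most $C\theta e^{-c\theta^2d}$.

For NMS, the counts are constants, and the output is the unbiased average of action 1 unless some $Z_a(K/m)\ge\theta/2$. The same bound follows from (10) and the Cauchy–Schwarz inequality.

For both algorithms, the sufficiency argument of Appendix IV now applies without the term containing $\kappa_i$. ∎

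## Appendix VI: Proof of Theorem 3.4

The proof combines the change of measure of Lai and Robbins [10] with differentiation of the likelihood, as in [6]. We may assume that $b\ge2$. Put $\phi=\phi_{K/b}$, and on $\mathcal T(\Delta)$ with $\Delta>0$ define

$$r(\Delta)=E[K-N],\qquad g(\Delta)=E\phi(N)-1/K.$$

For $0\le t\le K$, we have $(K-t)/K^2\le\phi(t)-1/K\le b(K-t)/K^2$. Thus

$$r(\Delta)/K^2\le g(\Delta)\le br(\Delta)/K^2. \tag{29}$$

By assumption, $r(1/8)\le C_0\ln K$ for large $K$. Fix $\theta\le1/16$ with $1/(7\theta)\ge bC_0+1$.

Modify $\mathcal T(\theta)$ so that action 2 responds 1 with probability $4\theta$ and $1/2$ otherwise. Action 2 is then optimal. The relative entropy from the original run to the modified run is

$$-E[N_2(K)]\ln(1-4\theta)\le6\theta r(\theta).$$

Apply (25) with $F=\{N<K/2\}$. Both probabilities on its left side are $O(K^{-1}\ln K)$ by logarithmic regret. Hence $r(\theta)\ge(\ln K)/(7\theta)$ for large $K$, and (29) gives

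$$g(\theta)-g(1/8)\ge K^{-2}\ln K.$$

Consider a history in which action 1 responds with $n_+$ ones and $n_-$ zeros. Its probability is $(1/2+\Delta)^{n_+}(1/2-\Delta)^{n_-}$ times a factor independent of $\Delta$. Differentiating the finite sum over histories gives

$$E[S_K\phi(N)]=(1/4-\Delta^2)\,g'(\Delta).$$

By the mean value theorem, some $\Delta\in[\theta,1/8]$ satisfies $E[S_K\phi(N)]\le-\frac{15}8K^{-2}\ln K$.

When $N\ge1$, the backup satisfies $\omega_1/N\le\phi(N)$. All averages other than that of action 1 are at most $1/2$. Therefore

$$\hat V-\tfrac12\le T^+\phi(N)\le(S_K\phi(N)+\Delta)^+\le S_K\phi(N)+\Delta+I\{Z_1(K/b)\ge\theta\}.$$

By (10), the bias at this $\Delta$ is at most $-K^{-2}\ln K$ for all large $K$.

For each of the remaining finitely many $K$, the mean $E\hat V$ is a polynomial in $\Delta$. It cannot equal both $1/2+\Delta$ on $[\theta,1/8]$ and $1/2$ on $[-1/8,-\theta]$. Thus there is $c>0$ such that, for every $K$, some test node with gap $\theta$ has absolute bias at least $cK^{-2}\ln(eK)$.

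Now take a deterministic chain of states with a test node at stage $i$, and with a single action of reward zero at every other stage. For $i=0$, the two-point argument of Appendix IV gives $K_0\ge c\epsilon^{-2}$.

For $i\ge1$, the root returns the average of at least $K_0$ independent outputs of the test node. Accuracy and Chebyshev's inequality bound the absolute bias of that node by $\epsilon+K_0^{-1/2}\le C\epsilon$. Hence $K_i^{-2}\ln(eK_i)\le C\epsilon$, and so

$$K_i\ge c\sqrt{\epsilon^{-1}\ln(1/\epsilon)}.$$

Multiplying these bounds over the stages proves the theorem. ∎

## Appendix VII: Proof of Lemma 4.1

Here $L=K$. By (15), the bias differs from the sum (5) with $\phi=\phi_{n_1}$ by an exponentially small amount. By (16), the terms of that sum, multiplied by $K^2$, have a summable bound independent of $K$. It suffices to find the limit of each term.

Fix $j$. Since $p_k^{(0)}=1-(1-1/m)2^{-(k-1)/K}$, we have $M_0/K\to\bar p>\rho/2$ in probability. The same holds for $M_{j-1}/K$ and $M_j/K$, because $E[M_0-M_j]\le j$. Consequently

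$$K^2\left(\phi_{n_1}(M_j)-\phi_{n_1}(M_{j-1})\right)=\xi D_j,$$

where $\xi$ is uniformly bounded and tends to $\bar p^{-2}$ in probability.

We have $|S_j|\le j$, and (4) and (9) give $ED_j^2\le2$. By the Cauchy–Schwarz inequality, $\xi$ may be replaced by its limit in $E[S_j\xi D_j]$.

Finally, the coefficient in (4) tends to $1/2$, and the law of the first $j$ iterations tends in total variation to its law under uniform sampling. The $j$th term, multiplied by $K^2$, therefore tends to $E^u[S_jW_j]/(2\bar p^2)$. This proves (8). ∎
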